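# Sharp bounds on latent correlations from the proportion of ties

Claude

*Autonomous unpublished manuscript*

## Abstract

In a latent Gaussian copula model, the latent correlation is recovered from Kendall's $\tau$ by inverting a bridge function. Pre-computed tables make the inversion fast for binary and truncated variables, but every additional level of an ordinal or count variable adds a dimension to the table. We ask what a single number per variable, its probability of a tie, determines about the bridge function. We prove that truncation is the worst case: among all pairs of margins with given tie probabilities, and at every latent correlation in $(0,1)$, Kendall's $\tau$ is smallest exactly when the variables are truncated at opposite ends. The binary bridge function supplies a companion upper bound. The existing table for truncated data therefore gives the best possible upper bound on the size of the latent correlation for data of any type. We also bound the slope of every bridge function independently of the number of levels, prove an inequality for Goodman and Kruskal's $\gamma$ that had been observed numerically, and find sharp constants for the bias caused by ignoring ties.

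## 1 Introduction

Biomedical studies routinely combine continuous measurements with indicators, ratings and sequencing counts. Latent Gaussian copula models describe all of these as monotone functions of correlated Gaussian variables. The latent correlation $r$ of a pair is linked to Kendall's $\tau$ by a bridge function, $\tau=F(r)$, whose form depends on both margins.

Bridge functions have been derived one data type at a time. Fan et al. (2017) treat binary variables, Quan et al. (2018) ternary variables, and Yoon et al. (2020) truncated variables. Dey and Zipunnikov (2022) allow any finite number of ordinal levels and prove invertibility. To avoid solving an equation for every pair, Yoon, Müller and Gaynanova (2021), hereafter YMG, interpolate $F^{-1}$ from a table indexed by $\tau$ and the two proportions of zeros. Huang et al. (2021) add tables for ternary data.

Tables of this kind become impractical for general ordinal or count data, because variables with $K$ and $K'$ levels need $K+K'-1$ coordinates. However, YMG also use a quantity that is meaningful for every margin. Their approximate bound (ABD) on $|\tau|$, which decides when interpolation is safe, comes from counting tied pairs. This raises a question. If we know only how often each variable is tied, what can the bridge function be?

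Here, we show that the bridge functions treated by YMG enclose all the others. Let $t_1,t_2$ be the tie probabilities, and let $F_{\rm TT}$ and $F_{\rm BB}$ be the bridge functions of truncated and binary pairs. For arbitrary margins and $0<r<1$,

$$
-F_{\rm TT}(-r;\Delta_1,\Delta_2)\ \le\ F(r)\ \le\ F_{\rm BB}(r;\Gamma_1,\Gamma_2)-F_{\rm BB}(-r;\Gamma_1,\Gamma_2), \tag{1}
$$

where

$$
\Delta_j=\Phi^{-1}(\sqrt{t_j}),\qquad \Gamma_j=\Phi^{-1}\{(1+t_j)/2\}. \tag{2}
$$

The lower bound, together with its equality cases, is our main result. It rests on describing a margin by the distance to its set of thresholds. This distance is a Lipschitz function, to which the Gaussian isoperimetric inequalities of Borell (1975, 1985) and Sudakov and Tsirelson (1978) can be applied.

The closest sharp bounds known to us fix the margins and vary the copula (Denuit and Mesfioui, 2017; Perrone et al., 2023; Arends et al., 2025). In our model they concern the endpoints $r=\pm1$. We fix the copula and vary the margins. Barbiero and Hitaj (2020) vary the margins numerically in a study of Goodman and Kruskal's $\gamma$, and we prove the inequality they observed.

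Section 2 describes the model. Section 3 states the bounds and turns them into an algorithm. Section 4 assesses their tightness, and Section 5 lists open questions. All proofs are in the Supplementary Material below.

## 2 Latent correlation with arbitrary margins

### 2.1 Model

We write $\phi,\Phi$ for the standard normal density and cdf, and $\phi_2(\cdot,\cdot;r),\Phi_2(\cdot,\cdot;r)$ for their bivariate versions.

**Definition 1 (General model).** Let $\mathbf Z=(Z_1,Z_2)$ be standard bivariate normal with correlation $r\in(-1,1)$. We observe $X_j=g_j(Z_j)$, where $g_j:\mathbb R\to\mathbb R$ is nondecreasing and not constant. The *threshold set* $S_j$ is the nonempty closed set of points that have no neighborhood on which $g_j$ is constant.

Every nondegenerate marginal distribution is allowed. Continuous (C), binary (B) and truncated (T) variables have $S=\mathbb R$, $S=\{\Delta\}$ and $S=[\Delta,\infty)$, respectively. We call a variable *truncated from above* if $S=(-\infty,-\Delta]$.

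### 2.2 Bridge function

Let primes denote an independent copy. The bridge function and the tie probabilities are

$$
F(r)=\mathbb E\{\operatorname{sign}(X_1-X_1')\operatorname{sign}(X_2-X_2')\},\qquad t_j=\mathbb P(X_j=X_j')\in[0,1).
$$

Thus $t_j$ is the sum of the squared masses of the atoms of $X_j$. We use three known formulas (see Fan et al., 2017):

$$
\begin{aligned}
F_{\rm CC}(r)&=\tfrac2\pi\arcsin r,\\
F_{\rm BC}(r;a)&=4\Phi_2(a,0;r/\sqrt2)-2\Phi(a),\\
F_{\rm BB}(r;a,b)&=2\{\Phi_2(a,b;r)-\Phi(a)\Phi(b)\}=2\int_0^r\phi_2(a,b;u)\,du .
\end{aligned}
$$

The explicit form of $F_{\rm TT}$ (Yoon et al., 2020) is not needed. A threshold of $-\infty$ means no truncation, so $F_{\rm TC}(r;\Delta)=F_{\rm TT}(r;\Delta,-\infty)$. This last function is odd in $r$.

## 3 Bounds via tie profiles

### 3.1 Tie profiles

Set $\mathbf M=(\mathbf Z+\mathbf Z')/\sqrt2$ and $\mathbf D=(\mathbf Z-\mathbf Z')/\sqrt2$. These vectors are independent, and each is distributed as $\mathbf Z$.

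**Definition 2 (Profile).** A *profile* is a 1-Lipschitz function $\alpha:\mathbb R\to[0,\infty)$. It declares a tie in variable $j$ when $|D_j|\le\alpha(M_j)$. We put

$$
t(\alpha)=\mathbb P\{|D_1|\le\alpha(M_1)\},\qquad
F(r;\alpha_1,\alpha_2)=\mathbb E\prod_{j=1}^2\operatorname{sign}(D_j)\,I\{|D_j|>\alpha_j(M_j)\}.
$$

**Theorem 1.** *In the general model, $t_j=t(\alpha_j)$ and $F(r)=F(r;\alpha_1,\alpha_2)$ for the profiles $\alpha_j(m)=\operatorname{dist}(m,\sqrt2S_j)$. For any two profiles,*

$$
F(r;\alpha_1,\alpha_2)=\mathbb E\,\Psi_r\{\alpha_1(M_1),\alpha_2(M_2)\},\qquad \Psi_r(a,b)=F_{\rm BB}(r;a,b)-F_{\rm BB}(-r;a,b). \tag{3}
$$

*Increasing a profile pointwise, for example by removing thresholds, cannot increase $|F|$.*

A truncated variable has profile $T_\Delta(m)=(\sqrt2\Delta-m)_+$ and tie probability $\Phi(\Delta)^2$. Writing $\check\alpha(m)=\alpha(-m)$, truncation from above has profile $\check T_\Delta$. A positive constant profile does not come from any margin. It declares a tie when two latent values are within a fixed tolerance, as in the semiorders of Luce (1956).

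### 3.2 Extremal bridge functions

Let $L(r)$ and $U(r)$ be the left and right sides of (1). Changing the sign of $(M_2,D_2)$ gives

$$
F(-r;\alpha_1,\alpha_2)=-F(r;\alpha_1,\check\alpha_2), \tag{4}
$$

so it suffices to consider $r>0$.

**Theorem 2.** *Let $0<r<1$, and let $\alpha_1,\alpha_2$ be profiles with tie probabilities $t_1,t_2$. Then*

$$
L(r)\le F(r;\alpha_1,\alpha_2)\le U(r).
$$

*In particular, (1) holds for all margins. Moreover:*

*(a) The lower bound is attained if and only if $(\alpha_1,\alpha_2)$ is $(T_{\Delta_1},\check T_{\Delta_2})$ or $(\check T_{\Delta_1},T_{\Delta_2})$.*

*(b) The constant profiles $\Gamma_1,\Gamma_2$ attain the upper bound. Every value in $[L(r),U(r)]$ is attained by profiles with tie probabilities $t_1,t_2$.*

*(c) Truncation at the same end gives $F_{\rm TT}(r;\Delta_1,\Delta_2)\ge U(r)/2$. For fixed $r$, we have $F_{\rm TT}(r;\Delta_1,\Delta_2)/U(r)\to1$ as $t_1,t_2\to1$.*

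Theorem 2 says that ties attenuate $\tau$ most when they are collected in one atom at an end of the distribution. When the second variable is continuous, it reads $F(r)\ge F_{\rm TC}(r;\Delta_1)$. A variable with tie probability $t$ then does at least as well as a truncated variable with a proportion $\sqrt t$ of zeros.

Part (b) gives the exact range of $\tau$ over profiles. Over margins, the lower bound is still exact. By (c), the upper bound is within a factor of two of the best possible, and it is asymptotically exact under heavy ties.

### 3.3 Slope of the bridge function

**Theorem 3.** *In the general model, for any $a_1\in S_1$ and $a_2\in S_2$,*

$$
\frac1{\pi(1+|r|)}\exp\left\{-\frac{a_1^2+a_2^2}{2(1-|r|)}\right\}\le F'(r)\le\frac2{\pi\sqrt{1-r^2}}, \tag{5}
$$

*and one can choose $|a_j|\le\Phi^{-1}\{(1+\sqrt{t_j})/2\}$. Furthermore, Goodman and Kruskal's coefficient $\gamma=F(r)/\mathbb P(X_1\ne X_1',\,X_2\ne X_2')$ satisfies*

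$$
|F(r)|\le\tfrac2\pi\arcsin|r|\le|\gamma|. \tag{6}
$$

The consistency proofs of Fan et al. (2017) and Yoon et al. (2020) establish a Lipschitz constant for $F^{-1}$ separately for each pair of types. Inequality (5) gives an explicit constant for all types, with no condition on the number or spacing of the thresholds. Its exponent cannot be improved: for $r\ge0$, binary variables with $a_2=-a_1$ exceed the lower bound only by the factor $\sqrt{(1+r)/(1-r)}$.

**Remark 1.** The second inequality in (6) is the one that Barbiero and Hitaj (2020) report from experiments. In the BC and TC cases, $\gamma=\tau/{\rm ABD}$. The rule $|\tau|\le0.9\,{\rm ABD}$ of YMG therefore restricts interpolation in those cases to $|r|\le\sin(0.45\pi)<0.988$, whatever the proportion of zeros.

### 3.4 Numerical implementation

The functions $L$ and $U$ are strictly increasing by Lemma 3. We set the inverse of each equal to $1$ at arguments above its range. Algorithm 1 encloses the latent correlation using two functions of three arguments.

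> **Algorithm 1. Bounds on a latent correlation for arbitrary margins**
>
> **Input:** observations of two nonconstant variables.
>
> 1. Compute the sample Kendall's $\widehat\tau$.
> 2. Let $\widehat t_j$ be the sum of the squared relative frequencies of the atoms of variable $j$, with $\widehat t_j=0$ for a continuous variable. Obtain $\Delta_j,\Gamma_j$ from (2).
> 3. Set $r_-=U^{-1}(|\widehat\tau|)$ and $r_+=L^{-1}(|\widehat\tau|)$.
> 4. Return $\operatorname{sign}(\widehat\tau)\,[r_-,r_+]$.

Since $L^{-1}(\tau)=-F_{\rm TT}^{-1}(-\tau)$, the endpoint $r_+$ is a value of a function that YMG already tabulate.

Suppose the thresholds are estimated from cumulative frequencies, as in Dey and Zipunnikov (2022). Then $\widehat t_j$ is exactly the tie probability of the fitted margin. The interval therefore contains the plug-in estimate whenever the moment equation has a root in $(-1,1)$. This is a deterministic enclosure of the estimator. Sampling error and any interpolation error must be added separately.

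## 4 Assessment of the bounds

Our assessment is analytical, and we report no simulations.

### 4.1 Width of the interval

**Corollary 1.** *In the general model, let $\tau=F(r)>0$, $r_-=U^{-1}(\tau)$ and $r_+=L^{-1}(\tau)$. Then*

$$
\sin(\pi\tau/2)\le r_-\le r\le r_+\le\sin(\pi\tau/2)+\tfrac\pi2(t_1+t_2).
$$

*If $r_+<1$, it is the latent correlation of a model with the same $\tau,t_1,t_2$. If one variable is continuous, then $r_+\le\sqrt2\,r_-$ for every distribution of the other.*

For weak correlations the bounds have a closed form. By Lemma 3, $F'(0)=(2/\pi)\kappa_1\kappa_2$, where $\kappa_j=\mathbb E\exp\{-\alpha_j(M_j)^2/2\}$ is the attenuation factor of variable $j$. Letting $r\to0$ in Theorem 2 with one variable continuous gives

$$
\Phi(-\sqrt2\Delta_j)+\sqrt{t_j/2}\,e^{-\Delta_j^2/2}\le\kappa_j\le e^{-\Gamma_j^2/2}.
$$

**Table 1.** Bounds on the attenuation factor, rounded to two decimals.

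| Tie probability | 0.05 | 0.2 | 0.5 | 0.9 |
|---|---|---|---|---|
| Lower bound | 0.98 | 0.89 | 0.65 | 0.19 |
| Upper bound | 1.00 | 0.97 | 0.80 | 0.26 |

### 4.2 Counts treated as truncated data

YMG analyze microbiome data with the truncated model, which ignores ties among positive counts. Theorem 2 controls the resulting error.

**Corollary 2.** *Suppose that $X_j\ge0$ and $\mathbb P(X_j=0)=\Phi(\Delta_j^0)$ for $j=1,2$. For all $|r|<1$,*

$$
0\le|F_{\rm TT}(r;\Delta_1^0,\Delta_2^0)|-|F(r)|\le\sum_{j=1}^2\{F_{\rm TC}(|r|;\Delta_j^0)-F_{\rm TC}(|r|;\Delta_j)\}.
$$

For example, suppose that 80% of the values are zero and the rest are spread equally over twenty counts. Then $t=0.642$. This variable contributes no more error than changing the proportion of zeros in $F_{\rm TC}$ from $0.8$ to $0.8013$.

### 4.3 Bias from ignoring all ties

Treating both variables as continuous produces the bias $B=r-\sin\{\pi F(r)/2\}$. When ties are rare, both of its extremes over margins can be identified.

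**Theorem 4.** *Fix $0<r<1$. As $t_1+t_2\downarrow0$, the infimum and supremum of $B$ over all margins with tie probabilities $t_1,t_2$ satisfy*

$$
\inf B\sim\frac{\pi r}3\,(t_1^2+t_2^2),\qquad
\sup B\sim\frac{\sqrt\pi\,r}2\sum_{j:\,t_j>0}\frac{t_j}{\sqrt{\log(1/t_j)}}.
$$

*The infimum is attained asymptotically by equally spaced thresholds on the latent scale.*

For a sample of size $n$, the bias is thus $o(n^{-1/2})$ uniformly over margins if and only if $\max_jt_j=o(\sqrt{\log n/n})$. The most favorable margins require only $\max_jt_j=o(n^{-1/4})$.

## 5 Discussion

We have shown that the truncated bridge function solves an isoperimetric problem for Kendall's $\tau$. Tables built for zero-inflated data consequently give sharp information about every other data type.

Three questions remain open. First, we have not found the exact maximum of $F(r)$ over margins at intermediate tie probabilities. Theorems 2(c) and 4 give different asymptotic maximizers at the two ends of the range. Second, the interval of Algorithm 1 can be wide when both variables are heavily tied. Using the frequency of simultaneous ties might narrow it. Finally, our proof uses the independence of $\mathbf M$ and $\mathbf D$, and we do not know whether truncation remains extremal for other elliptical copulas.

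---

# Supplementary Material

Throughout, $s=\sqrt{1-r^2}$, $M$ is a standard normal variable, and $\nu$ is standard Gaussian measure. We abbreviate $\mathbb E\alpha(M)^k$ to $\mathbb E\alpha^k$. We use four published results.

**(F1) Isoperimetry** (Borell, 1975; Sudakov and Tsirelson, 1978). If $A\subset\mathbb R$ is closed, $\nu(A)\ge\Phi(a)$ and $h>0$, then $\nu\{m:\operatorname{dist}(m,A)\le h\}\ge\Phi(a+h)$.

**(F2) Noise stability** (Borell, 1985; see also Mossel and Neeman, 2015). Let $\mathbf W_1,\mathbf W_2$ be jointly Gaussian standard normal vectors in $\mathbb R^d$ with cross-covariance $rI$, where $0\le r<1$. If the Borel sets $A_1,A_2$ have measures $\Phi(a),\Phi(b)$, then

$$
\Phi_2(a,b;-r)\le\mathbb P(\mathbf W_1\in A_1,\mathbf W_2\in A_2)\le\Phi_2(a,b;r).
$$

The first inequality follows from the second by complementing $A_2$.

**(F3) Plackett's identity** (Plackett, 1954). We have $\partial_r\Phi_2=\phi_2$ and $\partial_r\phi_2=\partial_x\partial_y\phi_2$.

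**(F4) Association** (Karlin and Rinott, 1980). Let $f$ be a smooth positive density on $(0,\infty)^2$ with $\partial_x\partial_y\log f\ge0$. Any two bounded, coordinatewise nondecreasing functions have nonnegative covariance under $f$.

## S1 Proofs of the theorems and corollaries

**Proof of Theorem 1.** The interval between $Z_j$ and $Z_j'$ has midpoint $M_j/\sqrt2$ and half-length $|D_j|/\sqrt2$. If $|D_j|<\alpha_j(M_j)$, the closed interval misses $S_j$. Then $g_j$ is constant on it, and $X_j=X_j'$. If $|D_j|>\alpha_j(M_j)$, its interior meets $S_j$, and monotonicity gives $\operatorname{sign}(X_j-X_j')=\operatorname{sign}(D_j)$. Equality has probability zero. This proves the first statement.

For $a,b\ge0$, the symmetry of $\mathbf D$ gives

$$
\mathbb E\{\operatorname{sign}(D_1D_2)I(|D_1|>a,|D_2|>b)\}=2\{\Phi_2(-a,-b;r)-\Phi_2(-a,-b;-r)\}=\Psi_r(a,b).
$$

Conditioning on $\mathbf M$ yields (3). Equivalently,

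$$
\Psi_r(a,b)=\int_a^\infty\!\!\int_b^\infty k_r(x,y)\,dy\,dx,\qquad k_r(x,y)=2\phi_2(x,y;r)\,(1-e^{-2rxy/s^2}). \tag{S1}
$$

On $(0,\infty)^2$ the kernel $k_r$ has the sign of $r$, which proves the last statement. ∎

**Proof of Theorem 2.** *Lower bound.* By (3) and (S1),

$$
F(r;\alpha_1,\alpha_2)=\int_0^\infty\!\!\int_0^\infty k_r(x,y)\,\mathbb P\{\alpha_1(M_1)\le x,\ \alpha_2(M_2)\le y\}\,dy\,dx. \tag{S2}
$$

Let $\alpha_1^\downarrow$ and $\alpha_2^\uparrow$ be the monotone rearrangements from Lemma 1. Their sublevel sets are oppositely directed half-lines, with the same measures as the sublevel sets of $\alpha_1$ and $\alpha_2$. They therefore attain the lower bound of (F2) for every $x,y$. Since $k_r>0$,

$$
F(r;\alpha_1,\alpha_2)\ge F(r;\alpha_1^\downarrow,\alpha_2^\uparrow)\ge F(r;T_{\Delta_1},\alpha_2^\uparrow)\ge F(r;T_{\Delta_1},\check T_{\Delta_2})=L(r). \tag{S3}
$$

The second inequality is Lemma 2. The third is Lemma 2 after exchanging the variables and replacing $\mathbf M$ by $-\mathbf M$. The final identity is (4). If $t_j=0$, then $\alpha_j=0=T_{-\infty}$ and the corresponding step is an identity.

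*Part (a).* If equality holds throughout (S3), Lemma 2 gives $\alpha_j^\downarrow=T_{\Delta_j}$. By Lemma 1(b), each $\alpha_j$ is $T_{\Delta_j}$ or $\check T_{\Delta_j}$. Suppose that $t_1,t_2>0$ and the two orientations agree. Then the probability in (S2) is $\Phi_2(u,v;r)$ for some finite $u,v$, which exceeds $\Phi_2(u,v;-r)$. The first inequality in (S3) would then be strict. Conversely, both stated pairs give $L(r)$, by (4) and the symmetry $\mathbf M\mapsto-\mathbf M$.

*Upper bound.* Put $\mathbf W_j=(M_j,D_j)$ and $A_j^\pm=\{(m,d):\pm d>\alpha_j(m)\}$. Each of these sets has measure $(1-t_j)/2=\Phi(-\Gamma_j)$. By the symmetry of $\mathbf D$ and (F2) in $\mathbb R^2$,

$$
\begin{aligned}
F(r;\alpha_1,\alpha_2)&=2\,\mathbb P(\mathbf W_1\in A_1^+,\mathbf W_2\in A_2^+)-2\,\mathbb P(\mathbf W_1\in A_1^+,\mathbf W_2\in A_2^-)\\
&\le2\Phi_2(-\Gamma_1,-\Gamma_2;r)-2\Phi_2(-\Gamma_1,-\Gamma_2;-r)=U(r).
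\end{aligned}
$$

*Part (b).* The constant profile $\Gamma_j$ has tie probability $t_j$, and (3) gives the value $U(r)$. For $\theta\in[0,1]$, consider the profiles $(c_1-\theta m)_+$ and $(c_2+\theta m)_+$, using the zero profile when $t_j=0$. The tie probability is continuous in $(c_j,\theta)$, is strictly increasing in $c_j$ where positive, and takes every value in $(0,1)$. Hence the value $c_j(\theta)$ that gives tie probability $t_j$ is continuous in $\theta$. Along this path $F$ moves continuously from $U(r)$ to $L(r)$.

*Part (c).* Since $(1+t_j)/2\ge\sqrt{t_j}$, we have $\Gamma_j\in[\Delta_j,\infty)$. Theorem 1 and $\Gamma_j\ge0$ give

$$
F_{\rm TT}(r;\Delta_1,\Delta_2)\ge F_{\rm BB}(r;\Gamma_1,\Gamma_2)\ge2\int_0^r\phi_2(\Gamma_1,\Gamma_2;-u)\,du=-F_{\rm BB}(-r;\Gamma_1,\Gamma_2).
$$

Thus $F_{\rm TT}\ge U/2$.

Now let $a=\max_j\Gamma_j$, $b=\min_j\Gamma_j$ and $\lambda=(1-r)/s<1$. For $x\ge a$, we have $\mathbb P(D_2>b\mid D_1=x)=\Phi\{(rx-b)/s\}\ge\Phi(-\lambda b)$. Therefore

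$$
F_{\rm BB}(r;a,b)\ge2\Phi(-a)\{\Phi(-\lambda b)-\Phi(-b)\},\qquad -F_{\rm BB}(-r;a,b)\le2\Phi(-a)\Phi(-b).
$$

As $b\to\infty$, we have $\Phi(-b)/\Phi(-\lambda b)\to0$, so $F_{\rm BB}(r;a,b)/U(r)\to1$. Since $F_{\rm BB}\le F_{\rm TT}\le U$, the claim follows. ∎

**Proof of Theorem 3.** The upper bound in (5) follows from Lemma 3 and $\phi_2\le1/(2\pi s)$. For the lower bound, note that

$$
\phi_2(x,y;\pm r)\ge\frac1{2\pi s}\exp\left\{-\frac{x^2+y^2}{2(1-|r|)}\right\}.
$$

Apply this both to the integrand in Lemma 3 and to the density of $\mathbf M$. Since $\alpha_j(m)\le|m-\sqrt2a_j|$,

$$
F'(r)\ge\frac4{(2\pi s)^2}\prod_{j=1}^2\int_{\mathbb R}\exp\left\{-\frac{m^2+(m-\sqrt2a_j)^2}{2(1-|r|)}\right\}dm.
$$

The $j$th integral equals $\sqrt{\pi(1-|r|)}\exp[-a_j^2/\{2(1-|r|)\}]$, which gives (5). If $a_j$ is a point of $S_j$ nearest to zero, then $g_j$ is constant on $(-|a_j|,|a_j|)$. Hence $\{2\Phi(|a_j|)-1\}^2\le t_j$.

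For (6), we may assume $r>0$ by (4). The first inequality is Theorem 1 applied to $\alpha_j\ge0$.

For the second, the density $f$ of $(|D_1|,|D_2|)$ is proportional to $e^{-(x^2+y^2)/(2s^2)}\cosh(cxy)$, where $c=r/s^2$. It satisfies

$$
\partial_x\partial_y\log f=c\tanh(cxy)+c^2xy/\cosh^2(cxy)\ge0.
$$

Given $(|D_1|,|D_2|)=(x,y)$, the mean of $\operatorname{sign}(D_1D_2)$ is $\tanh(cxy)$, which is nondecreasing in each argument. By (F4),

$$
\Psi_r(a,b)\ge\Psi_r(0,0)\,\mathbb P(|D_1|>a,|D_2|>b).
$$

Substitute $a=\alpha_1(M_1)$ and $b=\alpha_2(M_2)$, take expectations, and use $\Psi_r(0,0)=F_{\rm CC}(r)$. ∎

**Proof of Corollary 1.** Theorem 2 gives $r_-\le r\le r_+$, and part (a) gives the attainment of $r_+$. By Theorem 1, $U\le F_{\rm CC}$. Also $L\ge F_{\rm CC}-t_1-t_2$, because the expectation defining $L$ omits a term bounded by one on an event of probability at most $t_1+t_2$. Inverting these inequalities gives the outer bounds.

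If $t_2=0$, then $\Gamma_2=0$. For $0<\rho<1/\sqrt2$,

$$
U(\rho)=4\Phi_2(\Gamma_1,0;\rho)-2\Phi(\Gamma_1)=F_{\rm BC}(\sqrt2\rho;\Gamma_1)\le F_{\rm TC}(\sqrt2\rho;\Delta_1)=L(\sqrt2\rho).
$$

The inequality uses Theorem 1 and $\Gamma_1\ge\Delta_1$. Taking $\rho=r_-$ gives $r_+\le\sqrt2r_-$. If $r_-\ge1/\sqrt2$, this is trivial. ∎

**Proof of Corollary 2.** Since $S_j\subset[\Delta_j^0,\infty)$, we have $\alpha_j\ge T_{\Delta_j^0}$. Write $\Psi=\Psi_{|r|}$, so that $|F(r)|=\mathbb E\Psi\{\alpha_1(M_1),\alpha_2(M_2)\}$. For $a\ge a_0\ge0$ and $b\ge b_0\ge0$, the difference of the two quadrants in (S1) is covered by two strips. Hence

$$
0\le\Psi(a_0,b_0)-\Psi(a,b)\le\{\Psi(a_0,0)-\Psi(a,0)\}+\{\Psi(0,b_0)-\Psi(0,b)\}.
$$

Substitute the profiles and take expectations. Theorem 2 with one variable continuous gives $\mathbb E\Psi\{\alpha_j(M_j),0\}\ge F_{\rm TC}(|r|;\Delta_j)$, which completes the proof. ∎

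**Proof of Theorem 4.** By (S1),

$$
\Psi_r(0,0)-\Psi_r(a,b)=h(a)+h(b)-\int_0^a\!\!\int_0^bk_r,
$$

where

$$
h(a)=2\int_0^a\phi(x)\{2\Phi(rx/s)-1\}\,dx=\frac{ra^2}{\pi s}+O(a^4).
$$

Since $0\le k_r(x,y)\le2rxy/(\pi s^3)$, the double integral is $O(a^4+b^4)$. Both error bounds hold for all $a,b\ge0$, with constants depending only on $r$. Lemma 4 now gives, uniformly over profiles,

$$
F_{\rm CC}(r)-F(r)=\{1+o(1)\}\frac r{\pi s}\,(\mathbb E\alpha_1^2+\mathbb E\alpha_2^2)\to0.
$$

The derivative of $\sin(\pi\tau/2)$ at $\tau=F_{\rm CC}(r)$ is $\pi s/2$. Thus

$$
B=\{1+o(1)\}\,\frac r2\,(\mathbb E\alpha_1^2+\mathbb E\alpha_2^2). \tag{S4}
$$

The statements about the infimum follow from (S4) and Lemma 5.

By Theorem 2, the supremum is attained by opposite truncations. As $\Delta\to-\infty$, Gaussian tail asymptotics give

$$
t=\Phi(\Delta)^2\sim\frac{e^{-\Delta^2}}{2\pi\Delta^2},\qquad
\mathbb ET_\Delta^2\sim\frac{2\phi(\sqrt2\Delta)}{|\sqrt2\Delta|^3}\sim\frac{\sqrt\pi\,t}{|\Delta|}\sim\frac{\sqrt\pi\,t}{\sqrt{\log(1/t)}}.
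$$

Substitution into (S4) completes the proof. ∎

## S2 Supporting lemmas

Lemma 1 collects standard consequences of Gaussian isoperimetry (compare Ehrhard, 1984). Lemma 2 is an exchange argument of Neyman–Pearson type.

**Lemma 1.** *Let $\alpha$ be a profile.*

*(a) There is a nondecreasing profile $\alpha^\uparrow$ such that $\alpha^\uparrow(M)$ has the law of $\alpha(M)$. Both $\alpha^\uparrow$ and $\alpha^\downarrow(m)=\alpha^\uparrow(-m)$ have tie probability $t(\alpha)$.*

*(b) If $\alpha(M)$ has the law of $(c-M)_+$ for some $c\in\mathbb R$, then $\alpha$ is either $m\mapsto(c-m)_+$ or $m\mapsto(c+m)_+$.*

*Proof.* (a) Let $G$ be the cdf of $\alpha(M)$, and put $\alpha^\uparrow(m)=\inf\{x:G(x)\ge\Phi(m)\}$. This function is nondecreasing and has the required law.

Fix $m$ and $h>0$, and let $x=\alpha^\uparrow(m)$. The set $\{\alpha\le x\}$ has measure at least $\Phi(m)$, and its $h$-neighborhood lies in $\{\alpha\le x+h\}$. By (F1), $G(x+h)\ge\Phi(m+h)$. Hence $\alpha^\uparrow(m+h)\le\alpha^\uparrow(m)+h$, so $\alpha^\uparrow$ is a profile. Finally, $t(\alpha)=\mathbb E[2\Phi\{\alpha(M)\}-1]$ depends only on the law of $\alpha(M)$.

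(b) Let $A=\{\alpha=0\}$. Its complement is a disjoint union of open intervals $(a_i,b_i)$, whose measures $p_i$ sum to $\Phi(c)$. Since $\alpha\le\operatorname{dist}(\cdot,A)$,

$$
\mathbb P\{0<\operatorname{dist}(M,A)\le h\}\le\mathbb P\{0<\alpha(M)\le h\}=\Phi(c)-\Phi(c-h).
$$

Divide by $h$ and let $h\downarrow0$. Fatou's lemma gives $\sum_i\{\phi(a_i)+\phi(b_i)\}\le\phi(c)$.

The function $J=\phi\circ\Phi^{-1}$ is strictly concave, symmetric about $1/2$, and zero at zero. It is therefore strictly subadditive, and

$$
\sum_i\{\phi(a_i)+\phi(b_i)\}=\sum_i[J\{\Phi(a_i)\}+J\{\Phi(-b_i)\}]\ge\sum_iJ(p_i)\ge J\{\Phi(c)\}=\phi(c).
$$

The first inequality is strict if some interval is bounded, and the second is strict if there are several intervals. Thus $A=[c,\infty)$ or $A=(-\infty,-c]$. The continuous functions $\alpha\le\operatorname{dist}(\cdot,A)$ then have the same law under $\nu$, so they coincide. ∎

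**Lemma 2.** *Let $0<r<1$. Let $\alpha$ be a nonincreasing profile with $t(\alpha)=\Phi(\Delta)^2>0$, and let $\beta$ be a nondecreasing profile. If $\alpha\ne T_\Delta$, then $F(r;\alpha,\beta)>F(r;T_\Delta,\beta)$.*

*Proof.* Define

$$
V(m,d)=\mathbb E[\operatorname{sign}(D_2)I\{|D_2|>\beta(M_2)\}\mid M_1=m,D_1=d]=\mathbb E\,\psi\{d,\beta(rm+sM)\},
$$

where $\psi(d,b)=\Phi\{(rd-b)/s\}-\Phi\{(-rd-b)/s\}$. The function $\psi$ is odd and strictly increasing in $d$. For $b,d\ge0$,

$$
s\,\partial_b\psi(d,b)=\phi\{(rd+b)/s\}-\phi\{(rd-b)/s\}\le0.
$$

Thus on $\{d\ge0\}$, the function $V$ is strictly increasing in $d$ and nonincreasing in $m$.

Consider the regions in which the two profiles disagree about ties:

$$
E_+=\{(m,d):\alpha(m)<d<T_\Delta(m)\},\qquad E_-=\{(m,d):T_\Delta(m)<d<\alpha(m)\}.
$$

Equal tie probabilities give $\nu(E_+)=\nu(E_-)$. This common value is positive because the profiles are continuous and distinct. Since $V$ is odd in $d$,

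$$
F(r;\alpha,\beta)-F(r;T_\Delta,\beta)=2\int_{E_+}V\,d\nu-2\int_{E_-}V\,d\nu. \tag{S5}
$$

Put $c=\sqrt2\Delta$. By the Lipschitz property, $m+\alpha(m)$ is continuous and nondecreasing. It is below $c$ somewhere because $E_+$ is nonempty, and it tends to infinity as $m\to\infty$. Choose $m_0$ with $m_0+\alpha(m_0)=c$, and set $d_0=\alpha(m_0)$. As $\alpha$ is nonincreasing,

$$
d_0\le\alpha(m)\le T_\Delta(m)\quad(m\le m_0),\qquad T_\Delta(m)\le\alpha(m)\le d_0\quad(m\ge m_0).
$$

Hence $E_+\subset\{m<m_0,\ d>d_0\}$ and $E_-\subset\{m>m_0,\ 0<d<d_0\}$. It follows that $V>V(m_0,d_0)$ on $E_+$ and $V<V(m_0,d_0)$ on $E_-$. So (S5) is positive. ∎

**Lemma 3.** *For any two profiles and $|r|<1$, put $Y_j=\alpha_j(M_j)$ and $\eta=\alpha_1'(M_1)\alpha_2'(M_2)\in[-1,1]$. Then*

$$
\partial_rF(r;\alpha_1,\alpha_2)=2\,\mathbb E\{(1+\eta)\phi_2(Y_1,Y_2;r)+(1-\eta)\phi_2(Y_1,Y_2;-r)\}>0.
$$

*Proof.* Write (3) as an integral against $\phi_2(m_1,m_2;r)$, and differentiate under the integral. By (F3), differentiating $\Psi_r$ contributes $2\,\mathbb E\{\phi_2(Y_1,Y_2;r)+\phi_2(Y_1,Y_2;-r)\}$.

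Differentiating the density gives $\partial_{m_1}\partial_{m_2}\phi_2$. Integrate by parts once in each variable. This is valid because the profiles are Lipschitz, and $\Psi_r$ is bounded together with its first and mixed second derivatives. The contribution is

$$
\mathbb E\{\eta\,k_r(Y_1,Y_2)\}=2\,\mathbb E[\eta\{\phi_2(Y_1,Y_2;r)-\phi_2(Y_1,Y_2;-r)\}].
$$

Adding the two contributions proves the lemma. ∎

**Lemma 4.** *Uniformly over profiles, $\mathbb E\alpha^2\to0$ and $\mathbb E\alpha^4=o(\mathbb E\alpha^2)$ as $t(\alpha)\to0$.*

*Proof.* By Lemma 1, assume that $\alpha$ is nondecreasing. Fix $x>0$ and put $p=\mathbb P\{\alpha(M)>x\}$, so that $p\le t(\alpha)/\{2\Phi(x)-1\}$.

If $0<p<1$, then $\{\alpha>x\}=(m_x,\infty)$ with $m_x=-\Phi^{-1}(p)$, and $\alpha(m)\le x+m-m_x$ on this set. As $t(\alpha)\to0$, we have $m_x\to\infty$ uniformly. The first four moments of $M-m_x$ given $M>m_x$ then tend to zero. For all sufficiently small $t(\alpha)$, including the case $p=0$, it follows that

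$$
\mathbb E\alpha^4\le x^2\,\mathbb E\alpha^2+2x^4p\le3x^2\,\mathbb E\alpha^2.
$$

Since $(\mathbb E\alpha^2)^2\le\mathbb E\alpha^4$, we also have $\mathbb E\alpha^2\le3x^2$. As $x$ is arbitrary, the lemma follows. ∎

**Lemma 5.** *Among profiles $\alpha=\operatorname{dist}(\cdot,A)$ with $A$ closed and $t(\alpha)=t$, we have $\inf\mathbb E\alpha^2\sim2\pi t^2/3$ as $t\downarrow0$. Lattices $A$ attain this asymptotically.*

*Proof.* Take any sequence of such profiles with $t\downarrow0$, and write $v=\mathbb E\alpha^2$. By Lemma 4 and the Lipschitz property, $\alpha\to0$ uniformly on compact sets.

Fix $\delta>0$. Choose a compactly supported $C^1$ function $w$ with $0\le w\le\phi$ and $\int(\phi-w)\le\delta^2$. Then $|w'|\le K\phi$ for some constant $K$. Put $\mu=\int\alpha w$, so that $\mu^2\le v$, and define

$$
P(x)=\tfrac13x(x-2\mu)^2,\qquad P'(x)=x^2-\tfrac83\mu x+\tfrac43\mu^2.
$$

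Apart from countably many points, the complement of $A$ splits into intervals on each of which $\alpha$ is the distance to one endpoint. On such an interval $I$, integration by parts gives

$$
\int_IP'(\alpha)w\ge-\int_IP(\alpha)|w'|,
$$

because $P(0)=0$ and $P\ge0$ on $[0,\infty)$. On $A$ itself, $P'(\alpha)=P'(0)\ge0$. Let $\varepsilon\to0$ be the maximum of $\alpha$ on the support of $w$. Summing over the intervals yields

$$
v-\tfrac43\mu^2\ge\int P'(\alpha)w\ge-\tfrac13K\varepsilon\,\mathbb E(\alpha-2\mu)^2\ge-2K\varepsilon v.
$$

Thus $\mu^2\le\{3/4+o(1)\}v$. By Cauchy–Schwarz, $\mathbb E\alpha\le\mu+\delta\sqrt v$. Also $t\le\sqrt{2/\pi}\,\mathbb E\alpha$, since $2\Phi(x)-1\le\sqrt{2/\pi}\,x$ for $x\ge0$. Hence

$$
\limsup\frac{t^2}{v}\le\frac2\pi\left(\frac{\sqrt3}2+\delta\right)^2,
$$

and letting $\delta\downarrow0$ gives the lower bound.

For $A=2\ell\mathbb Z$, the variable $\alpha(M)/\ell\in[0,1]$ converges in law to the uniform distribution as $\ell\downarrow0$. Therefore $t\sim\ell/\sqrt{2\pi}$ and $v\sim\ell^2/3\sim2\pi t^2/3$. Since $t$ is continuous in $\ell$, every small positive value of $t$ occurs in this way. ∎

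## References

Arends, J., Lyu, G., Mesfioui, M., Perrone, E. and Trufin, J. (2025). Rank-based concordance for zero-inflated data: new representations, estimators, and sharp bounds. arXiv:2510.16504.

Barbiero, A. and Hitaj, A. (2020). Goodman and Kruskal's gamma coefficient for ordinalized bivariate normal distributions. *Psychometrika* 85, 905–925.

Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* 30, 207–216.

Borell, C. (1985). Geometric bounds on the Ornstein–Uhlenbeck velocity process. *Z. Wahrsch. Verw. Gebiete* 70, 1–13.

Denuit, M. and Mesfioui, M. (2017). Bounds on Kendall's tau for zero-inflated continuous variables. *Statist. Probab. Lett.* 126, 173–178.

Dey, D. and Zipunnikov, V. (2022). Regression and dimension reduction for multivariate mixed-type data via semiparametric Gaussian copula. arXiv:2205.06868.

Ehrhard, A. (1984). Inégalités isopérimétriques et intégrales de Dirichlet gaussiennes. *Ann. Sci. École Norm. Sup.* 17, 317–332.

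Fan, J., Liu, H., Ning, Y. and Zou, H. (2017). High dimensional semiparametric latent graphical model for mixed data. *J. R. Statist. Soc. B* 79, 405–421.

Huang, M., Müller, C. L. and Gaynanova, I. (2021). latentcor: an R package for estimating latent correlations from mixed data types. arXiv:2108.09180.

Karlin, S. and Rinott, Y. (1980). Classes of orderings of measures and related correlation inequalities, I. *J. Multivariate Anal.* 10, 467–498.

Luce, R. D. (1956). Semiorders and a theory of utility discrimination. *Econometrica* 24, 178–191.

Mossel, E. and Neeman, J. (2015). Robust optimality of Gaussian noise stability. *J. Eur. Math. Soc.* 17, 433–482.

Perrone, E., van den Heuvel, E. R. and Zhan, Z. (2023). Kendall's tau estimator for bivariate zero-inflated count data. *Statist. Probab. Lett.* 199. arXiv:2208.03155.

Plackett, R. L. (1954). A reduction formula for normal multivariate integrals. *Biometrika* 41, 351–360.

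Quan, X., Booth, J. G. and Wells, M. T. (2018). Rank-based approach for estimating correlations in mixed ordinal data. arXiv:1809.06255.

Sudakov, V. N. and Tsirelson, B. S. (1978). Extremal properties of half-spaces for spherically invariant measures. *J. Soviet Math.* 9, 9–18.

Yoon, G., Carroll, R. J. and Gaynanova, I. (2020). Sparse semiparametric canonical correlation analysis for data of mixed types. *Biometrika* 107, 609–625.

Yoon, G., Müller, C. L. and Gaynanova, I. (2021). Fast computation of latent correlations. *J. Comput. Graph. Statist.* 30, 1249–1256. arXiv:2006.13875.
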